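\documentclass{elsarticle}

\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\dv}{div}
\newcommand{\Loss}{\mathit{Loss}_{\mathit{Forward}}}
\newcommand{\LossH}{\mathit{Loss}^{1}_{\mathit{Forward}}}

\begin{document}
\begin{frontmatter}
\title{A Cauchy Sequence Approach to the Convergence of Deep Neural Network Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the theorem of Jo, Son, Hwang and Kim that Deep Neural Network (DNN) solutions of a linear parabolic equation converge in $L^\infty(0,T;H^1_0(\Omega))$ when their loss tends to zero. The statement is false if the initial error is measured in $L^2$, as in their definition of the loss. It is true if the initial error is measured in $H^1_0$, as in their proof, and we show that this condition is also necessary. Our proof compares the networks with each other instead of with the solution. One integration by parts shows that they form a Cauchy sequence, for parabolic and hyperbolic equations alike, and no regularity theory is used. We also prove that, for parabolic equations, the unmodified loss gives the asserted convergence on $[\delta,T]$ for every $\delta>0$. Finally, we give counterexamples to the unmodified statement for the 2D heat and wave equations.
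\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
The aim of this paper is an elementary proof that a DNN with a small loss is close to the solution of the equation on which it is trained. The main theorem of Jo, Son, Hwang and Kim \cite[Theorem 3.3]{jo} is a result of this kind. For a second order linear parabolic equation with the zero Dirichlet condition, its solution $u_p$, and DNN solutions $u_j$, it asserts that
\begin{equation}\label{claim}
\Loss(u_j)\to0\quad\Longrightarrow\quad u_j\to u_p\ \text{ in }L^\infty(0,T;H^1_0(\Omega)).
\end{equation}
The same assertion is made for hyperbolic equations in \cite[Remark 3.3]{jo}. All references to \cite{jo} are to the arXiv version.

One qualification is unavoidable. The loss defined in \cite[(2.3), (2.6)]{jo} contains the $L^2$ norm of the initial error. The estimate \cite[(3.3)]{jo} contains its $H^1_0$ norm, and the proof treats the two as equivalent. With the $L^2$ norm, \eqref{claim} is false, so we cannot prove it as printed. We prove it, together with the whole estimate \cite[(3.3)]{jo}, with the $H^1_0$ norm. This covers every sequence with vanishing loss for which the conclusion of \eqref{claim} is true.

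We make three contributions. First, we derive the corrected theorem and its hyperbolic version from a single inequality for $C^2$ functions. Second, we show that in the parabolic case the original loss gives the asserted convergence away from $t=0$. Third, we exhibit networks for which \eqref{claim} fails.

The rest of Section \ref{sec1} reviews earlier proofs and states the problem. Section \ref{sec2} fixes the networks and the losses. Section \ref{sec3} contains the proofs, Section \ref{sec4} the counterexamples, and Section \ref{sec5} a summary.

\subsection{Background}
Lagaris {\em et al} \cite{lagaris} trained networks on the residual of a differential equation, with the boundary condition built into the trial function. Raissi {\em et al} \cite{raissi} developed residual training for forward and inverse problems. To prove convergence, Jo {\em et al} \cite{jo} apply the improved regularity theorem \cite[\S7.1.3, Theorem 5]{evans} to the error $u_p-u_j$. That theorem contains all of the difficulty. It is stated for smooth domains and smooth time independent coefficients, and its proof uses Galerkin approximations in an eigenfunction basis, uniform energy bounds, weak compactness and elliptic regularity.

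The later proofs in strong norms that we know of also rest on regularity theory. M\"uller and Zeinhofer \cite[Theorem 15]{mz} impose the initial and boundary values exactly and quote maximal parabolic regularity. This also gives them an $L^2(0,T;H^2)$ bound, which is claimed neither in \cite{jo} nor here. Zeinhofer {\em et al} \cite{zmm} combine regularity, duality and interpolation, and show that $L^2$ penalties weaken the norm of convergence. Gazoulis {\em et al} \cite{ggm} treat time discrete training by discrete maximal regularity and $\Gamma$-convergence. Direct energy estimates for the error, such as the $L^2$ estimates of Mishra and Molinaro \cite{mm}, assume instead that the solution is classical.

The work closest to our statement is that of Son {\em et al} \cite[Theorem 4.1]{son}. For the 1D heat equation they obtain convergence in $L^\infty(0,T;L^2)$ from the $L^2$ initial loss and in $L^\infty(0,T;H^1_0)$ from the $H^1$ initial loss, again by quoting \cite{evans}. The corrected loss is thus already found there.

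Our ingredients are classical as well. The multiplier $v_t$ is the usual one of the energy method \cite{evans,lady}, and the weight $t$ in Section \ref{original} is standard for nonsmooth initial data \cite{thomee}. Proving an inequality for smooth functions and then taking limits is the method of strong solutions of Friedrichs \cite{friedrichs} and Ladyzhenskaya \cite{lady}. Shin {\em et al} \cite{szk} also use solutions defined by approximating sequences in their abstract study of residual minimization.

The simplification comes from one observation. The laborious step in the classical arguments is to construct regular approximate solutions, and the hypothesis of \eqref{claim} already supplies them. We may therefore apply the energy inequality to the $C^2$ function $u_j-u_k$ instead of to $u_p-u_j$. The eigenfunctions, the Galerkin scheme, weak compactness and elliptic regularity then drop out, and no additional regularity of $u_p$ has to be assumed or quoted.

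\subsection{Problem formulation}
Let $\Omega\subset\mathbb R^d$ be any bounded open set and let $Q=(0,T)\times\Omega$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$. By Poincar\'e's inequality $\|v\|\le C\|\nabla v\|$, we may use $\|\nabla v\|$ as the norm of $H^1_0(\Omega)$. Set
\[
L_p=\kappa\,\partial_{tt}+(1-\kappa)\,\partial_t+L,\qquad Lv=-\dv(A\nabla v)+\beta\cdot\nabla v+cv,
\]
where $\kappa=0$ in the parabolic case and $\kappa=1$ in the hyperbolic case. The matrix $A(t,x)$ is symmetric, uniformly positive definite and $C^1$ near $\overline Q$, and $\beta,c$ are bounded and measurable on $Q$. Since $A$ is $C^1$, operators in nondivergence form are included. The model parameter $p$ is fixed. The constants $C,K>0$ depend only on $\Omega$, $T$ and the coefficients.

Given $f,f_1\in L^2(\Omega)$, the problem is
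\begin{align}
L_pu&=0\quad\text{in }Q,\label{ge}\\
u(0)&=f\quad\text{in }\Omega,\qquad\text{and }u_t(0)=f_1\text{ if }\kappa=1,\label{ic}\\
u&=0\quad\text{on }(0,T)\times\partial\Omega.\label{bc}
\end{align}
A solution means a weak solution: a function $u\in L^2(0,T;H^1_0(\Omega))$, with $u_t\in L^2(Q)$ if $\kappa=1$, that satisfies \eqref{ge} in distributions and takes the initial values \eqref{ic}. These values are defined because the highest time derivative equals $-Lu\in L^2(0,T;H^{-1}(\Omega))$. We keep the standing assumption of \cite[Section 3]{jo} that there is exactly one solution $u_p$. For $\kappa=0$, uniqueness also follows from \eqref{l2} below.

\section{Methodology}\label{sec2}
This section records the properties of the networks that we need and defines the two losses.

\subsection{DNN architecture}
As in the proof of \cite[Theorem 3.3]{jo}, a DNN solution has the form $b(x)N(t,x)$. Here $N$ is a feed forward network with $C^2$ activation functions, and $b$ is smooth near $\overline\Omega$ and vanishes on $\partial\Omega$. The boundary condition has to hold exactly for convergence in $H^1_0(\Omega)$ to make sense. Whatever its depth and width, such a function lies in the following vector space.

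\begin{definition}
Let $V$ be the space of functions that are $C^2$ near $\overline Q$ and vanish on $[0,T]\times\partial\Omega$.
\end{definition}

If $v\in V$, then $v(t)$ and $v_t(t)$ belong to $H^1_0(\Omega)$. Indeed, if $\varphi$ is either function, the truncations $\operatorname{sgn}(\varphi)(|\varphi|-\varepsilon)^+$ have compact support in $\Omega$ and tend to $\varphi$ in $H^1(\Omega)$ as $\varepsilon\to0$. Integration by parts against $\varphi$ therefore produces no boundary term, however rough $\partial\Omega$ is.

\subsection{Loss function}
The boundary loss vanishes on $V$, so the forward loss of \cite{jo}, in its integral form, is
\begin{equation}\label{loss0}
\Loss(v)=\|L_pv\|_Q^2+\|v(0)-f\|^2+\kappa\|v_t(0)-f_1\|^2.
\end{equation}
Measuring the initial error in $H^1_0(\Omega)$ gives
\begin{equation}\label{loss1}
\LossH(v)=\Loss(v)+\|\nabla(v(0)-f)\|^2,
\end{equation}
which we take to be infinite if $f\notin H^1_0(\Omega)$. For $\kappa=0$, the square of the right hand side of \cite[(3.3)]{jo} is comparable to \eqref{loss1}.

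\section{Theoretical result}\label{sec3}
We first prove the convergence theorem on the whole interval $[0,T]$. We then show what the loss \eqref{loss0} gives by itself. The first part does not depend on the second.

\subsection{Forward problem}
\begin{definition}
Let $X$ be the Banach space of functions $v\in C([0,T];H^1_0(\Omega))$ with $v_t\in L^2(Q)$, and with $v_t\in C([0,T];L^2(\Omega))$ if $\kappa=1$, normed by
\[
\|v\|_X^2=\max_{0\le t\le T}\left(\|\nabla v(t)\|^2+\kappa\|v_t(t)\|^2\right)+\|v_t\|_Q^2.
\]
\end{definition}

\begin{lemma}\label{lem}
Every $v\in V$ satisfies
\[
\|v\|_X^2\le C\left(\|L_pv\|_Q^2+\|\nabla v(0)\|^2+\kappa\|v_t(0)\|^2\right).
\]
\end{lemma}

\begin{proof}
Put $E(t)=(A\nabla v,\nabla v)+\kappa\|v_t\|^2$ and $h=L_pv-\beta\cdot\nabla v-cv$. Multiplying the identity $\kappa v_{tt}+(1-\kappa)v_t-\dv(A\nabla v)=h$ by $2v_t$ and integrating by parts over $\Omega$, we get
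\[
E'+2(1-\kappa)\|v_t\|^2=2(h,v_t)+(A_t\nabla v,\nabla v)\le\|v_t\|^2+\|h\|^2+(A_t\nabla v,\nabla v).
\]
By ellipticity and Poincar\'e's inequality, the last two terms are at most $C(E+\|L_pv\|^2)$. Adding $2\kappa\|v_t\|^2\le2E$ gives
\begin{equation}\label{energy}
E'+\|v_t\|^2\le K\left(E+\|L_pv\|^2\right).
\end{equation}
We multiply by $e^{-Kt}$ and integrate to obtain
\[
E(t)+\int_0^t\|v_t\|^2\,ds\le e^{KT}\left(E(0)+K\|L_pv\|_Q^2\right),\qquad0\le t\le T.
\]
Since $E$ is comparable to $\|\nabla v\|^2+\kappa\|v_t\|^2$, the lemma follows.
\end{proof}

\begin{theorem}\label{main}
Let $L_p$ be parabolic or hyperbolic, and let $u_j$ be DNN solutions, or any elements of $V$. Then $\LossH(u_j)\to0$ implies
\begin{equation}\label{conv}
u_j\to u_p\ \text{ in }L^\infty(0,T;H^1_0(\Omega)),
\end{equation}
and moreover
\begin{equation}\label{est}
\|v-u_p\|_X^2\le C\,\LossH(v)\qquad\text{for every }v\in V.
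\end{equation}
Conversely, if $\Loss(u_j)\to0$ and \eqref{conv} holds, then $\LossH(u_j)\to0$.
\end{theorem}

\begin{proof}
For $v\in V$, Lemma \ref{lem} applied to $v-u_k$ and the triangle inequality give
\begin{equation}\label{cauchy}
\|v-u_k\|_X^2\le C\left(\LossH(v)+\LossH(u_k)\right).
\end{equation}
Taking $v=u_j$, we see that the sequence is Cauchy in $X$. Its limit $u$ satisfies \eqref{ic} and \eqref{bc} by the definitions of $X$ and of the loss. Since $u_k\to u$ and $\nabla u_k\to\nabla u$ in $L^2(Q)$, we also have $L_pu=\lim L_pu_k=0$ in distributions. Hence $u=u_p$, which proves \eqref{conv}. Letting $k\to\infty$ in \eqref{cauchy} proves \eqref{est}.

For the converse, $u_j-u_k$ is continuous in $t$ with values in $H^1_0(\Omega)$, so its norm at $t=0$ is at most its essential supremum. By \eqref{conv}, $u_j(0)$ is therefore Cauchy in $H^1_0(\Omega)$. Its limit is $f$ because $\Loss(u_j)\to0$.
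\end{proof}

For $\kappa=0$, \eqref{est} is the estimate \cite[(3.3)]{jo}. The remaining term there, the $L^2(0,T;H^1_0(\Omega))$ norm of the error, is at most $\sqrt T\,\|v-u_p\|_X$.

\begin{remark}
The implication \eqref{claim} holds as printed if the initial condition is imposed exactly. It also holds if $\sup_j\|\Delta u_j(0)\|<\infty$. In that case $\eta=u_j(0)-u_k(0)$ satisfies $\|\nabla\eta\|^2=-(\Delta\eta,\eta)\to0$ as $j,k\to\infty$, so $u_j(0)\to f$ in $H^1_0(\Omega)$. A similar use of interpolation appears in \cite[Remark 10]{mz}.
\end{remark}

\subsection{Forward problem with the original loss}\label{original}
We now assume only the hypothesis of \eqref{claim}, with $f\in L^2(\Omega)$. We use the chain rule \cite[\S5.9.2, Theorem 3]{evans}: if $w\in L^2(0,T;H^1_0(\Omega))$ and $w_t\in L^2(0,T;H^{-1}(\Omega))$, then $w\in C([0,T];L^2(\Omega))$ and $\|w\|^2$ is absolutely continuous with derivative $2\langle w_t,w\rangle$.

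\begin{theorem}\label{weighted}
Let $L_p$ be parabolic, and let $u_j\in V$ satisfy $\Loss(u_j)\to0$. Then
\begin{equation}\label{west}
\|u_j(t)-u_p(t)\|^2+t\,\|\nabla(u_j(t)-u_p(t))\|^2\le C\,\Loss(u_j),\qquad0<t\le T.
\end{equation}
In particular, $u_j\to u_p$ in $L^\infty(\delta,T;H^1_0(\Omega))$ for every $\delta\in(0,T)$.
\end{theorem}

\begin{proof}
Let $w$ be as in the chain rule, with $L_pw\in L^2(Q)$, and put $E=(A\nabla w,\nabla w)$. Then
\[
(\|w\|^2)'+2E=2(L_pw-\beta\cdot\nabla w-cw,\,w).
\]
Since $2|(\beta\cdot\nabla w,w)|\le E+C\|w\|^2$, it follows that
\begin{equation}\label{l2}
(\|w\|^2)'+E\le C\left(\|w\|^2+\|L_pw\|^2\right).
\end{equation}
Take $w=u_k-u_p$, multiply by $e^{-Ct}$ and integrate. This shows that $u_k(t)\to u_p(t)$ in $L^2(\Omega)$ for every $t$.

Next let $w\in V$ and $G=\|w\|^2+tE$. Adding $t$ times \eqref{energy} to \eqref{l2} gives $G'\le C(G+\|L_pw\|^2)$. As $G(0)=\|w(0)\|^2$, the same integration yields
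\[
\|w(t)\|^2+t\,\|\nabla w(t)\|^2\le C\left(\|w(0)\|^2+\|L_pw\|_Q^2\right).
\]
For $w=u_j-u_k$, the right hand side is at most $2C(\Loss(u_j)+\Loss(u_k))$. So for each $t>0$ the sequence $u_k(t)$ is Cauchy in $H^1_0(\Omega)$, and its limit must be $u_p(t)$. Letting $k\to\infty$ gives \eqref{west}.
\end{proof}

\section{Counterexamples}\label{sec4}
In this section, we show that \eqref{claim} fails for two of the equations tested in \cite[Section 4]{jo}. The mechanism is the familiar one of small, rapid oscillations, which Zhou {\em et al} \cite{zhou} used against the $L^2$ boundary penalty.

Let $\Omega=(0,1)^2$, $b(x,y)=\sin\pi x\,\sin\pi y$ and $f=f_1=0$, so that $u_p=0$. Put
\[
\varphi_j=j^{-1/2}\sin j\pi x\,\sin\pi y,\qquad\lambda_j=\pi^2(j^2+1).
\]
Then
\begin{equation}\label{modes}
-\Delta\varphi_j=\lambda_j\varphi_j,\qquad\|\varphi_j\|=\frac1{2\sqrt j},\qquad\|\nabla\varphi_j\|=\sqrt{\lambda_j}\,\|\varphi_j\|\ge\frac{\pi\sqrt j}{2}.
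\end{equation}
Summing a geometric series, we also have
\begin{equation}\label{factor}
\varphi_j=b\,S_j,\qquad S_j(x)=j^{-1/2}\sum_{m=0}^{j-1}\cos\big((j-1-2m)\pi x\big).
\end{equation}

\subsection{2D Heat equation}
Let $L_p=\partial_t-\Delta$, and let $\sigma\in C^2(\mathbb R)$ be any nonpolynomial activation function. We use the following approximation theorem \cite[Theorem 4.1]{pinkus}, see also \cite{li}. Every function in $C^2(\mathbb R^n)$ can be approximated uniformly on a given compact set, together with its derivatives of order at most two, by networks $\sum_i a_i\sigma(w_i\cdot z+\theta_i)$.

The function $v_j=e^{-\lambda_jt}\varphi_j=b\,e^{-\lambda_jt}S_j$ solves the heat equation. Choose a network $N_j$ so close to $e^{-\lambda_jt}S_j$ that $u_j=bN_j$ satisfies $|D^\alpha(u_j-v_j)|\le1/j$ on $\overline Q$ for all $|\alpha|\le2$. By \eqref{modes},
\[
\Loss(u_j)\le\frac{9T}{j^2}+\left(\frac1{2\sqrt j}+\frac1j\right)^2\to0.
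\]
On the other hand, continuity in $t$ gives
\[
\|u_j-u_p\|_{L^\infty(0,T;H^1_0(\Omega))}\ge\|\nabla u_j(0)\|\ge\frac{\pi\sqrt j}2-\frac{\sqrt2}j\to\infty.
\]
Thus \eqref{claim} fails for every such $\sigma$, and $\delta=0$ cannot be allowed in Theorem \ref{weighted}.

\subsection{2D Wave equation}
Let $L_p=\partial_{tt}-\Delta$ and $\sigma=\sin$. Consider the DNN solution with $j$ nodes
\[
u_j=b(x,y)\,j^{-1/2}\sum_{m=0}^{j-1}\sin\left(\sqrt{\lambda_j}\,t+(j-1-2m)\pi x+\frac\pi2\right).
\]
The numbers $j-1-2m$ are symmetric about zero, so \eqref{factor} gives $u_j=\cos(\sqrt{\lambda_j}\,t)\,\varphi_j$. Hence $L_pu_j=0$, $\partial_tu_j(0)=0$ and $\Loss(u_j)=1/(4j)\to0$. However, on every time interval of length $\pi/\sqrt{\lambda_j}$ the supremum of $\|\nabla u_j(t)\|$ is at least $\pi\sqrt j/2$. So \eqref{claim} fails on every subinterval of $[0,T]$, and Theorem \ref{weighted} does not extend to hyperbolic equations.

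\section{Conclusion}\label{sec5}
DNN solutions whose loss tends to zero converge in $L^\infty(0,T;H^1_0(\Omega))$ exactly when their initial values converge in $H^1_0(\Omega)$. The proof needs one energy inequality for $C^2$ functions, completeness, and uniqueness of the solution. It covers parabolic and hyperbolic equations together, allows time dependent coefficients, and applies to any bounded open set, including the cube used in \cite{jo}.

Like the original theorem, our results assume a sequence whose integral loss tends to zero. They do not address the existence of such a sequence, the training algorithm or the quadrature error. The parameter recovery statement \cite[Theorem 3.4]{jo} is a separate claim and is not treated here.

\end{document}
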